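\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}[1]{\boldsymbol{\theta}_{\cdot #1}}
\newcommand{\bd}[1]{\boldsymbol{\delta}_{\cdot #1}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cat}[1]{\mathsf{#1}}

\begin{document}

\title{Exact Identifiability and Minimax Estimability of the Multinomial Processing Tree-IRT model for the Philadelphia Naming Test \\ Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
The errors that people with aphasia make when naming pictures indicate which stage of word production has failed. Walker et al.\ (2018) describe these errors by a multinomial processing tree with item response models on its branches, and Womack et al.\ (2023) showed that this model is identifiable almost everywhere but not everywhere. For a complete table of $T\ge2$ respondents and $K\ge2$ items, we find all parameter values at which identifiability fails. They form five families. On two of them the data leave a curve of solutions, and on the other three they leave exactly two.

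We then make the result quantitative. Suppose that $T,K\ge16$, that all process probabilities are bounded away from 0 and 1, and that each respondent answers each item once. We define an explicit strength of identification. For $\varrho$ below an absolute constant, the minimax absolute error for the global \emph{Word-L} probability, over parameters of strength at least $\varrho$, has exact order
\[
\min\left\{1,\ \frac{1}{\varrho\sqrt{TK}}+\frac{1}{\varrho^{2}\sqrt{TK\min(T,K)}}\right\}.
\]
For the worst coordinate of the full parameter, the order is larger by an additive $\min(T,K)^{-1/2}$. One estimator attains both rates without knowledge of $\varrho$.

\section{Understanding the Problem}

Clinicians assess word finding in aphasia by asking patients to name pictured objects. The Philadelphia Naming Test (PNT) has 175 such items, and its scoring records the type of each error. The IRT-MPT model of \citet{walker} treats a response as the end of a path through a tree of latent processes. Most of these processes succeed with a probability that depends on an ability of the respondent and a difficulty of the item. Abilities and difficulties can be given a clinical reading only to the extent that the responses determine them.

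The closest earlier work is that of \citet{womack}. They showed that two parameter vectors with the same response distribution are linked by a transformation depending on one scalar. They proved that no nontrivial transformation exists when both the abilities and the difficulties of the \emph{Phon} process vary. In one of the three remaining cases they constructed unidentifiable parameters, and they omitted the other two as analogous. Related trade-offs between asymptotes and abilities are known in the three-parameter logistic model \citep{maris,sanmartin}. We know of no later analysis of the identifiability of the IRT-MPT model.

Theorem~\ref{thm:id} gives a necessary and sufficient condition for identifiability on a complete table, and lists every equivalence class. The construction of \citet{womack} belongs to one of five families. Another family lies in the case they analyzed, and shows that one restriction derived there is not needed. The remaining three lie in the omitted cases, which behave differently: these are the only cases in which local identifiability fails.

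Identifiability concerns unlimited repetition of every item by every respondent. A test supplies one response per cell, and each new respondent brings new parameters, as in the problem of \citet{neyman}. \citet{womack} distinguish estimability from identifiability but give no error bounds. Theorem~\ref{thm:est} finds the minimax error up to constants when $T,K\ge16$ and the process probabilities are bounded away from 0 and 1. It allows any ratio of $T$ to $K$, and it allows the parameter to approach the five families. In contrast with consistency results for joint maximum likelihood, such as those of \citet{chen} for item factor analysis, it does not need the number of items to grow in order to recover the item parameters.

Several ideas in the proof come from econometrics. Moment conditions free of fixed effects are the subject of \citet{bonhomme}, and $2\times2$ subtables are used to obtain them by \citet{charbonneau}, \citet{graham} and \citet{jochmans}. Our criterion is of the type introduced by \citet{anderson}, with instruments built from a separate part of the sample as in \citet{dufour}. Our consistency threshold is the analogue of the one found by \citet{mikusheva} for linear models with many weak instruments. The work here is to construct residuals and instruments that detect all of the identifying information in the tree.

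\section{Model Architecture}

Respondents are indexed by $t\le T$ and items by $k\le K$, with $T,K\ge2$. A pair $e=(t,k)$ is a \emph{cell}. The processes $s=1,3,4,5,6$ (\emph{Attempt}, \emph{LexSem}, \emph{LexPhon}, \emph{LexSel}, \emph{Phon}) succeed with probabilities given by
\begin{equation}\label{eq:rasch}
\log\frac{\psi_{stk}}{1-\psi_{stk}}=\theta_{ts}-\delta_{ks}+\beta_s,
\qquad \sum_t\theta_{ts}=\sum_k\delta_{ks}=0 .
\end{equation}
The processes \emph{Sem}, \emph{Word-T} and \emph{Word-L} have probabilities $\psi_{2t}$, $\psi_{7k}$ and $\psi_8$ in $(0,1)$. The full parameter $\om$ ranges over a space $\Omega$ of dimension $6T+6K-4$. An array of probabilities has the form \eqref{eq:rasch} exactly when its matrix of odds has rank one, and it then determines $(\bt s,\bd s,\beta_s)$. Two of these rank one matrices will be used throughout:
\[
o_{tk}=\frac{\psi_{6tk}}{1-\psi_{6tk}},\qquad w_{tk}=\frac{1-\psi_{4tk}}{\psi_{4tk}} .
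\]

The responses $R_{tk}$ are independent, and all $TK$ of them are observed. The categories are Correct ($\cat C$), Semantic ($\cat S$), Formal ($\cat F$), Mixed ($\cat M$), Unrelated ($\cat U$), Neologism ($\cat N$), Abstruse Neologism ($\cat{AN}$) and Non-naming Attempt ($\cat{NA}$). Two parameters are \emph{equivalent} if they give the same distribution in every cell. A parameter is \emph{identifiable} if it is alone in its equivalence class, and \emph{locally identifiable} if it is isolated in that class.

\section{Probability equations for one response}

Let $\cL=\{\cat{AN},\cat U,\cat S\}$ and $\cH=\{\cat C,\cat M,\cat F,\cat N\}$. With the cell index suppressed, the tree gives $P(\cat{NA})=1-\psi_1$ and
\begin{equation}\label{eq:probs}
\begin{aligned}
P(\cH)&=\psi_1\psi_2\psi_3, & P(\cL)&=\psi_1(1-\psi_2\psi_3),\\
P(\cat C)&=P(\cH)\psi_4\psi_5\psi_6, & P(\cat S)&=\psi_1\psi_2(1-\psi_3)\psi_6,\\
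P(\cat M)&=P(\cH)\psi_4(1-\psi_5)\psi_6, & P(\cat{AN})&=P(\cL)(1-\psi_6)(1-\psi_8),\\
P(\cat N)&=P(\cH)(1-\psi_6)(1-\psi_7).
\end{aligned}
\end{equation}
The probabilities of $\cat F$ and $\cat U$ follow by subtraction. Once $\psi_8$ is given, these equations determine $\psi_1$ and $\psi_6$, then $\psi_4$, $\psi_5$ and $\psi_7$, and finally $\psi_2\psi_3$ and $\psi_2(1-\psi_3)$. Every ambiguity in the model is therefore an ambiguity in $\psi_8$.

\section{Identifiability at a high level}

We begin with the transformation of \citet[Section 5]{womack}, written in terms of $h=1-\eta$, where $\eta=(1-\psi_8)/(1-\psi_8')$. Solving \eqref{eq:probs} in the order just described shows that $\psi'$ and $\psi$ give the same cell distribution exactly when $\psi'=\psi^h$. Here $\psi_1^h=\psi_1$, $\psi_5^h=\psi_5$, and
\begin{equation}\label{eq:map}
\begin{gathered}
1-\psi_7^h=\frac{1-\psi_7}{1-h},\qquad 1-\psi_8^h=\frac{1-\psi_8}{1-h},\qquad
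o^h=\frac{o+h}{1-h},\qquad w^h=\frac{w(o+h)+h}{o},\\
\frac{\psi_3^h}{1-\psi_3^h}=\frac{\psi_3}{1-\psi_3}\cdot\frac{o+h}{o},\qquad
\psi_2^h=\psi_2\left(1-h\,\frac{1-\psi_3}{o+h}\right).
\end{gathered}
\end{equation}
We need $-o<h<1$ for $\psi_6^h$ to lie in $(0,1)$. Given this, the only further requirements are $\psi_7^h,\psi_8^h>0$ and $\psi_2^h,\psi_4^h<1$. All transformed probabilities thus lie in $(0,1)$ exactly when $h$ belongs to
\[
I(\om)=\left(-\min_{t,k}\Big[o_{tk}\min\Big\{1-\psi_{4tk},\ \frac{1-\psi_{2t}}{1-\psi_{2t}\psi_{3tk}}\Big\}\Big],\ \ \min\{\psi_8,\min_k\psi_{7k}\}\right).
\]

The transformed arrays must also have the structure the model requires. A \emph{quadruple} is $\tau=(t,t',k,k')$ with $t\ne t'$ and $k\ne k'$. For real $h$ define
\begin{subequations}\label{eq:G}
\begin{align}
G_6(\tau)&=o_{tk}+o_{t'k'}-o_{tk'}-o_{t'k},\\
G_2(\tau,h)&=\frac{o_{tk}+h}{1-\psi_{3tk}}-\frac{o_{tk'}+h}{1-\psi_{3tk'}},\\
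G_4(\tau,h)&=\big(w^h_{tk}w^h_{t'k'}-w^h_{tk'}w^h_{t'k}\big)/h .
\end{align}
\end{subequations}
Since $w$ has rank one, $G_4$ is a polynomial in $h$, so it is also defined at $h=0$.

\begin{lemma}\label{lem:reduce}
The parameters equivalent to $\om$ and different from it correspond one to one, through \eqref{eq:map}, to the values $h\in I(\om)\setminus\{0\}$ at which $G_2$, $G_4$ and $G_6$ vanish for every quadruple.
\end{lemma}

\begin{proof}
Let $h\in I(\om)\setminus\{0\}$. The $2\times2$ minors of the matrix $(o_{tk}+h)$ are $hG_6$, so $o^h$ has rank one exactly when $G_6\equiv0$. In that case the odds of $\psi_3^h$ are an entrywise product of rank one matrices, and have rank one too. The matrix $w^h$ has rank one exactly when $G_4\equiv0$, and $\psi_2^h$ is free of $k$ exactly when $G_2\equiv0$. The other arrays always keep their structure.
\end{proof}

We write $\om^h$ for the parameter obtained in this way.

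\section{The parameter restrictions in detail}\label{sec:cases}

We solve $G_2\equiv G_4\equiv G_6\equiv0$. For later use we allow any real $h$ for which the array $o+h$ is not identically zero, which includes every $h\in I(\om)$. The factorization
\begin{equation}\label{eq:G6}
G_6=\exp(\beta_6)\,\{\exp(\theta_{t6})-\exp(\theta_{t'6})\}\,\{\exp(-\delta_{k6})-\exp(-\delta_{k'6})\}
\end{equation}
shows that $G_6\equiv0$ exactly when $\bt6=\bz$ or $\bd6=\bz$, which is the condition of \citet{womack}.

\subsection{Assuming $\bd6=\bz$}

Write $o_{tk}=o_t$. Then $G_2=(o_t+h)\{(1-\psi_{3tk})^{-1}-(1-\psi_{3tk'})^{-1}\}$. Some $o_t+h$ is nonzero, so $G_2\equiv0$ exactly when $\bd3=\bz$.

Factor $w_{tk}=a_tb_k$, with $a_t\propto\exp(-\theta_{t4})$ and $b_k\propto\exp(\delta_{k4})$. Expanding the minor of $w^h_{tk}=\{a_t(o_t+h)b_k+h\}/o_t$ gives
\begin{equation}\label{eq:G4}
G_4=\frac{\{a_t(o_t+h)-a_{t'}(o_{t'}+h)\}(b_k-b_{k'})}{o_to_{t'}} .
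\end{equation}
Hence $G_4\equiv0$ exactly when $\bd4=\bz$ or $(o_t+h)\exp(-\theta_{t4})$ is constant. If also $\bt6=\bz$, the second alternative says that $\bt4=\bz$.

\subsection{Assuming $\bt6=\bz$ and $\bd6\ne\bz$}

Write $o_{tk}=o_k$. Now
\[
G_2=(o_k-o_{k'})+\exp(\theta_{t3}+\beta_3)\big\{(o_k+h)\exp(-\delta_{k3})-(o_{k'}+h)\exp(-\delta_{k'3})\big\}.
\]
For two items with $o_k\ne o_{k'}$, this vanishes for at most one value of $\theta_{t3}$. Thus $G_2\equiv0$ exactly when $\bt3=\bz$ and $(o_k+h)/(1-\psi_{3k})$ is constant.

Exchanging respondents and items in \eqref{eq:G4} shows that $G_4\equiv0$ exactly when $\bt4=\bz$ or $(o_k+h)\exp(\delta_{k4})$ is constant.

\subsection{Pulling the cases together}

\begin{theorem}\label{thm:id}
Let $T,K\ge2$. A parameter $\om\in\Omega$ is unidentifiable if and only if it belongs to one of the following families. In III--V the stated condition must hold for some $h\in I(\om)\setminus\{0\}$.
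\begin{enumerate}
\item[I.] $\bd3=\bd4=\bd6=\bz$.
\item[II.] $\bd3=\bd6=\bz$ and $\bt4=\bt6=\bz$.
\item[III.] $\bd3=\bd6=\bz$, $\bd4\ne\bz$, $\bt6\ne\bz$, and $(o_t+h)\exp(-\theta_{t4})$ is constant.
\item[IV.] $\bt3=\bt4=\bt6=\bz$, $\bd6\ne\bz$, and $(o_k+h)/(1-\psi_{3k})$ is constant.
\item[V.] $\bt3=\bt6=\bz$, $\bt4\ne\bz$, $\bd6\ne\bz$, and both $(o_k+h)/(1-\psi_{3k})$ and $(o_k+h)\exp(\delta_{k4})$ are constant.
\end{enumerate}
In I and II the equivalence class is the curve $\{\om^h:h\in I(\om)\}$. In III--V the value $h$ is unique and the class is $\{\om,\om^h\}$. Local identifiability therefore fails exactly on I and II. All five families are nonempty, and their codimensions are, in order,
\[
3K-3,\quad 2T+2K-4,\quad T+2K-4,\quad 3T+K-5,\quad 2T+2K-5 .
\]
\end{theorem}

\begin{proof}
The list follows from Lemma~\ref{lem:reduce} and the two subsections above. In I and II the equations hold for all $h$. In III--V a nonconstant vector $o+h$ must be a multiple of a given positive vector. If this held for two values of $h$, subtraction would show that the given vector is constant, and then $o$ would be constant. So $h$ is unique.

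Every small $h>0$ lies in $I(\om)$, so each family can be realized. Families I and II are defined by linear restrictions. In III, besides the $2(K-1)$ linear restrictions, the $T-1$ coordinates of $\bt4$ are replaced by the one coordinate $h$. In IV, besides the $3(T-1)$ linear restrictions, the $K$ values $\psi_{3k}$ are replaced by $h$ and a constant of proportionality. In V there are $2(T-1)$ linear restrictions, the same replacement is made, and the $K-1$ coordinates of $\bd4$ are determined. These parametrizations are injective because $h$ is unique. They are semialgebraic after exponentiating the logit parameters, so they preserve dimension.
\end{proof}

The construction of \citet{womack} lies in family IV. Their Section 6.1.2 concludes that $\bt4=\bz$ is necessary when $\bt6=\bz$ and $\bd6\ne\bz$, and family V shows that it is not. For an example, take $K=2$, $(o_1,o_2)=(1,2)$, $(\psi_{3t1},\psi_{3t2})=(1/2,1/10)$ and $w_{tk}=t/(o_k+1/4)$, with all other probabilities equal to $1/2$. Then $h=1/4$ gives an equivalent parameter, with $w^h_{tk}=(t+1/4)/o_k$, $\psi^h_{2t}=9/20$ and $\psi_8^h=1/3$.

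\section{Estimability at a high level}

From now on $T,K\ge16$, $n=TK$ and $m=\min(T,K)$. Fix $0<\kappa\le1/5$, and let $\Omega_\kappa$ be the set of parameters whose process probabilities all lie in $[\kappa,1-\kappa]$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$. Inner products of arrays are averages over their index sets, so $\|\cdot\|$ is a root mean square.

Put $x=1/(1-\psi_8)$, which lies in $J=[1/(1-\kappa),1/\kappa]$. A trial value $z\in J$ for $x$ corresponds to $h=1-z/x$. By Lemma~\ref{lem:reduce}, the contrasts \eqref{eq:G} measure how badly this trial value violates the structure of the model. We define the \emph{strength of identification} by
\begin{equation}\label{eq:rho}
\rho(\om)=\inf_{z\in J:\ o+h\not\equiv0}\frac{\Delta(h)}{\|o+h\|},
\qquad
\Delta(h)^2=\avg_\tau\big\{G_2^2+G_4^2+G_6^2\big\}.
\end{equation}
The denominator removes a spurious zero: when $o$ is constant, all contrasts vanish at $h=-o$, where $\psi_6^h=0$.

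When $o$ is constant the ratio in \eqref{eq:rho} does not depend on $h$, and otherwise its infimum is attained by compactness. By Section~\ref{sec:cases}, then, $\rho(\om)=0$ exactly on families I--V, with $h$ now ranging over $\{1-z/x:z\in J\}$ in place of $I(\om)\setminus\{0\}$. From \eqref{eq:G6}, and from the choice $z=x$, we also get
\begin{equation}\label{eq:rhobounds}
\|\bt6\|\,\|\bd6\|\lesssim\rho(\om)\lesssim1 .
\end{equation}
We will show that the attainable error is governed by
\[
r(\rho)=\min\left\{1,\ \frac1{\rho\sqrt n}+\frac1{\rho^2\sqrt{nm}}\right\},\qquad r(0)=1 .
\]

The upper bound has three steps. We build residuals whose means vanish at $z=x$, whatever the abilities and difficulties. We then use other cells to estimate the direction in which these means move when $z\ne x$. Finally we choose $z$ so that the residuals are small in that direction. Every product below is over distinct cells, so its mean can be computed exactly and there is no incidental parameter bias.

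\section{The details of estimation}

Throughout this section $\om\in\Omega_\kappa$. A \emph{weight} is a nonrandom number that is $\asymp1$ and does not depend on $z$. A pair of statistics $(X^+,X^-)$, polynomial in $z$, \emph{represents} a probability $\psi$ if its mean at $z=x$ is a weight times $(\psi,1-\psi)$.

\subsection{Statistics for the individual processes}

Let $Y_e(\cdot)$ indicate that $R_e$ lies in a given set of categories, and put
\[
y_e=Y_e(\cat{AN}),\qquad \ell_e=Y_e(\cL)-z\,y_e .
\]
By \eqref{eq:probs}, $\E\ell_e=xP_e(\cat{AN})(o_e+h)$. At $z=x$ this equals $P_e(\cL)\psi_{6e}$, which is at least $\kappa^3$.

A \emph{tile} is a $2\times2$ subtable with respondents $(t,i)$ and items $(k,j)$. Its \emph{corner} is $(t,k)$. Define
\[
A=\ell_{tj}\ell_{ik}y_{ij},\qquad B=A+z\,y_{tj}y_{ik}\ell_{ij}.
\]
Neither statistic uses the corner. Let $\mu=o_{ij}+h$ and $\gamma=G_6(t,i,k,j)$. Because $o$ has rank one, $(o_{tj}+h)(o_{ik}+h)=\mu(o_{tk}+h)-h\gamma$. With the weight $\lambda=x^2P_{tj}(\cat{AN})P_{ik}(\cat{AN})P_{ij}(\cat{AN})$, this gives
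\begin{equation}\label{eq:AB}
\E A=\lambda\{\mu(o_{tk}+h)-h\gamma\},\qquad \E B=\lambda\{\mu(o_{tk}+1)-h\gamma\}.
\end{equation}
At $z=x$, the mean $\E B$ is a weight and $\E A=\psi_{6tk}\E B$. It follows from \eqref{eq:probs} that each pair below represents $\psi_s$ at the corner. Here $Y=Y_{tk}$.
\[
\begin{array}{cll}
\toprule
s & X_s^+ & X_s^-\\
\midrule
1 & 1-Y(\cat{NA}) & Y(\cat{NA})\\
2 & Y(\cH)A+Y(\cat S)B & Y(\cL)A-Y(\cat S)B\\
3 & Y(\cH)A & Y(\cat S)B\\
4 & Y(\{\cat C,\cat M\})B & Y(\cH)A-Y(\{\cat C,\cat M\})B\\
5 & Y(\cat C) & Y(\cat M)\\
6 & A & B-A\\
7 & Y(\cH)(B-A)-Y(\cat N)B & Y(\cat N)B\\
\bottomrule
\end{array}
\]

A \emph{frame} $\phi$ is a $4\times4$ subtable with distinct respondents $(t_1,i_1,t_2,i_2)$ and distinct items $(k_1,j_1,k_2,j_2)$. It splits into four disjoint tiles. Tile $ab$ has respondents $(t_a,i_a)$ and items $(k_b,j_b)$, and its quantities carry the subscript $ab$. The four corners form the quadruple $(t_1,t_2,k_1,k_2)$. For the five processes in \eqref{eq:rasch}, the odds have rank one, so the pair
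\[
\widetilde X_s^\pm=X^\pm_{s,12}X^\pm_{s,21}X^\mp_{s,22}
\]
represents $\psi_{st_1k_1}$ without using tile 11.

\subsection{Residuals}

For a frame define
\begin{align*}
D_6&=\ell_{t_1k_1}\ell_{t_2k_2}y_{t_1k_2}y_{t_2k_1}-y_{t_1k_1}y_{t_2k_2}\ell_{t_1k_2}\ell_{t_2k_1},\\
D_2&=X^+_{2,11}X^-_{2,12}-X^-_{2,11}X^+_{2,12},\\
D_4&=X^-_{4,11}\widetilde X^+_4-X^+_{4,11}\widetilde X^-_4 .
\end{align*}
Put $\mu^*=\prod_{a,b}\mu_{ab}$ and $\gamma^*=\sum_{a,b}|\gamma_{ab}|$.

\begin{lemma}\label{lem:means}
There are weights $W_s$ such that, uniformly in $z\in J$,
\[
\E D_6=hW_6G_6,\quad
\E D_2=h\{W_2\mu_{11}\mu_{12}G_2+O(\gamma^*)\},\quad
\E D_4=h\{W_4\mu^*G_4+O(\gamma^*)\},
\]
where the contrasts are evaluated at the corners of the frame.
\end{lemma}

\begin{proof}
By independence, each factor may be replaced by its mean. The first mean is then a weight times a minor of $o+h$. In the other two, the terms $h\gamma$ of \eqref{eq:AB} contribute $O(|h|\gamma^*)$. With those terms dropped, the means in one tile are
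\begin{align*}
\E(X_2^+,\ X_2^++X_2^-)&=\lambda\mu\psi_1\big(\psi_2\{o+h-h(1-\psi_3)\},\ o+h\big),\\
\E(X_4^+,\ X_4^-)&=\lambda\mu P(\cH)\psi_4\,o\,\big(1,\ w^h\big).
\end{align*}
The residual $D_2$ is the determinant of the vectors $(X_2^+,X_2^++X_2^-)$ of tiles 11 and 12. These tiles share $\psi_{2t_1}$, so the determinant of the means is a weight times
\[
\mu_{11}\mu_{12}\,h\,\{(o_{t_1k_1}+h)(1-\psi_{3t_1k_2})-(o_{t_1k_2}+h)(1-\psi_{3t_1k_1})\}.
\]
The expression in braces is a weight times $G_2$. For $D_4$ we obtain a weight times $\mu^*$ times the minor of $w^h$, and this minor is $hG_4$.
\end{proof}

In particular the means vanish at $z=x$, and $\Gamma_s(\phi,z)=\E D_s/(z-x)$ is a polynomial in $z$.

\subsection{Instruments}

An \emph{extension} of a frame attaches three more respondents to each of its respondents, and three more items to each of its items, so as to form a $16\times16$ subtable.

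\begin{lemma}\label{lem:instr}
For each extension of $\phi$ and each $s\in\{2,4,6\}$ there is a statistic $Z_s(z,z')$ that uses only cells of the extension outside $\phi$, such that $\E Z_s(z,x)$ is a weight times $\Gamma_s(\phi,z)$. It is a polynomial in $(z,z')$ whose degree and coefficients are bounded by absolute constants.
\end{lemma}

\begin{proof}
Write $D_2$ as the determinant in the previous proof. Then each $D_s$ is a multilinear form, with one vector argument for each cell that it uses. That argument is one of
\[
(y_e,Y_e(\cL)),\qquad (Y_e(\{\cat C,\cat M\}),Y_e(\cH)),\qquad (Y_e(\cH),Y_e(\cat S),1-Y_e(\cat{NA})).
\]
Their means are weights times, respectively,
\[
(1-\psi_6,\ x),\qquad(\psi_4\psi_6,\ 1),\qquad(\psi_2\psi_3,\ \psi_2(1-\psi_3)\psi_6,\ 1).
\]
The second type occurs only in $D_4$ and the third only in $D_2$. The factor $\psi_{2t_1}$ occurs exactly once in each term of $\E D_2$, so it can be absorbed into a weight.

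Let $s'=3$ if $s=2$, and $s'=4$ otherwise. We have shown that $\E D_s$ is a weight times $\Phi_s(z,x;\mathbf p)$. Here $\mathbf p=(\psi_{6e},\psi_{s'e})_{e\in\phi}$, and $\Phi_s$ is a fixed, known polynomial of degree at most one in each of the 32 coordinates of $\mathbf p$. The same is true of
\[
\Psi_s(z,z';\mathbf p)=\frac{\Phi_s(z,z';\mathbf p)-\Phi_s(z',z';\mathbf p)}{z-z'} .
\]
At the true $\mathbf p$, Lemma~\ref{lem:means} gives $\Phi_s(x,x;\mathbf p)=0$. Hence $\Gamma_s$ is a weight times $\Psi_s(z,x;\mathbf p)$.

The extension splits into sixteen disjoint frames, one for each $e\in\phi$, in which $e$ is the corner of tile 11. In the frame belonging to $e$, the pair $X^\pm_{6,11}$ represents $\psi_{6e}$ and the pair $\widetilde X^\pm_{s'}$ represents $\psi_{s'e}$. These 32 pairs use disjoint sets of cells, none of them in $\phi$. Using $1=p+(1-p)$, write $\Psi_s$ as a form that is linear in $(p,1-p)$ for every coordinate $p$ of $\mathbf p$. Substitute the representing pairs, evaluated at the trial value $z'$, and call the result $Z_s(z,z')$. By independence, its mean at $z'=x$ is a product of 32 weights times $\Psi_s(z,x;\mathbf p)$.
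\end{proof}

\subsection{The estimator and its sampling error}

Divide the respondents into 16 groups whose sizes differ by at most one, and do the same for the items. For each choice of two respondent groups and two item groups, number the chosen groups 1 and 2, and number the others $3,\dots,16$ in a fixed order. We call this a \emph{layout}. There are $120^2$ layouts.

The frames of a layout take $t_1\ne t_2$ from the union of groups 1 and 2, $i_1$ from group 3 and $i_2$ from group 4, with the same rule for items. Their extensions take the twelve added respondents from groups $5,\dots,16$ in order, and likewise the added items. Every quadruple forms the corners of a frame in some layout.

Within a layout, regard $D(z)$ and $\Gamma(z)$ as arrays indexed by $(s,\phi)$. Let $Z(z,z')$ be the array obtained by averaging the statistics of Lemma~\ref{lem:instr} over extensions, and put $\bar Z(z)=\E Z(z,x)$. That lemma gives
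\begin{equation}\label{eq:align}
\langle\bar Z(z),\Gamma(z)\rangle\gtrsim\|\Gamma(z)\|^2,\qquad\|\bar Z(z)\|\lesssim\|\Gamma(z)\| .
\end{equation}
The array $D$ uses only cells whose respondent and item both lie in groups 1--4, and $Z$ uses no such cell. So $D$ and $Z$ are independent.

Let $\Pi$ be the orthogonal projection onto the span of the coefficient arrays of the polynomial $Z(z,z')$. Its rank is bounded by an absolute constant. It is computed from the data, and its range contains $Z(z,x)$ although $x$ is unknown. Let $V(z)=\avg_\phi\prod_{a,b}\ell_{i_aj_b}$, so that $\E V(x)\ge\kappa^{12}$. Define
\[
Q(z)=\sum_{\text{layouts}}\Big\{\|\Pi D(z)\|+\big(\kappa^{12}-V(z)\big)_+\Big\}.
\]
Let $\hat x$ be the smallest minimizer of $Q$ on $J$, and set $\hat\psi_8=1-1/\hat x$. The second term of $Q$ excludes trial values at which the factor $\mu^*$ would erase the signal.

We use the following form of the Efron--Stein inequality \citep{efron,steele}. If a function of independent variables changes by at most $c_e$ when variable $e$ is changed, then its variance is at most $\frac12\sum_ec_e^2$.

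\begin{lemma}\label{lem:var}
Let $(f_\nu)$ be a finite family of statistics with $|f_\nu|\lesssim1$, each using at most 256 cells. Suppose that each cell is used by at most a fraction $q$ of them. Then for nonrandom numbers $v_\nu$,
\[
\Var(\avg_\nu v_\nu f_\nu)\lesssim q\,\avg_\nu v_\nu^2 .
\]
\end{lemma}

\begin{proof}
We may take $c_e\lesssim\avg_\nu|v_\nu|\mathbf 1\{f_\nu\text{ uses }e\}$. By the Cauchy--Schwarz inequality, $c_e^2\lesssim q\avg_\nu v_\nu^2\mathbf 1\{f_\nu\text{ uses }e\}$. Now sum over $e$.
\end{proof}

Let $\Pi_0$ be the projection onto the span of the coefficient arrays of $\Gamma(z)$. It is nonrandom and has bounded rank. With suprema over layouts and $z\in J$, put
\begin{align*}
\zeta_1&=\sup\big\{\|\Pi(D(z)-\E D(z))\|+|V(z)-\E V(z)|+\|\Pi_0(Z(z,x)-\bar Z(z))\|\big\},\\
\zeta_2&=\sup\|Z(z,x)-\bar Z(z)\| .
\end{align*}

\begin{lemma}\label{lem:noise}
We have $\E\zeta_1^2\lesssim1/n$, $\E\zeta_2^2\lesssim1/m$ and $Q(x)\lesssim\zeta_1$.
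\end{lemma}

\begin{proof}
The degrees and the number of layouts are bounded, so it suffices to treat one coefficient in $z$ for one layout. Each group holds at least $1/32$ of the respondents or items. A cell therefore lies in a fraction $O(1/n)$ of the frames, and of the extended frames.

Lemma~\ref{lem:var} then bounds the variance of $V$ by $O(1/n)$. It gives the same bound for the inner product of $D$, or of $Z(\cdot,x)$, with any nonrandom unit array. Sum over an orthonormal basis of the range of $\Pi_0$ and, conditionally on $Z$, of the range of $\Pi$. This proves the first claim.

For a fixed frame, a cell outside it lies in a fraction $O(1/m)$ of its extensions, and the cells inside it are not used. Each entry of $Z(\cdot,x)$ thus has variance $O(1/m)$, which proves the second claim. The third follows from $\E D(x)=0$ and $\E V(x)\ge\kappa^{12}$.
\end{proof}

\subsection{Implications for $\psi_8$}

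\begin{lemma}\label{lem:signal}
There is $c>0$, depending only on $\kappa$, such that if $\rho=\rho(\om)>0$ and $\zeta_1\le c\rho$, then
\begin{equation}\label{eq:key}
|z-x|\lesssim\{Q(z)+\zeta_1\}\left(\frac1\rho+\frac{\zeta_2}{\rho^2}\right)\qquad\text{for all }z\in J .
\end{equation}
\end{lemma}

\begin{proof}
Fix $z\ne x$. If $\E V(z)<\kappa^{12}/2$ in some layout, then $Q(z)+\zeta_1\ge\kappa^{12}/2$, and \eqref{eq:key} holds because $\rho\lesssim1$. Assume from now on that this happens in no layout. Since $|\E V(z)|\lesssim\|\mu^*\|\lesssim\|o+h\|$, we have $\|\mu^*\|\gtrsim1$ in every layout, and $\Delta(h)\gtrsim\rho$ by \eqref{eq:rho}.

Let $g$ be the largest value of $\|\Gamma(z)\|$ over the layouts. We first show that $g\gtrsim\Delta(h)$. By Lemma~\ref{lem:means}, the root mean square of $G_6$ over the corner quadruples of any layout is $O(g)$. The layouts cover all quadruples, so the same bound holds over all quadruples. In a given layout, each of the four tiles is uniformly distributed over a fraction $\gtrsim1$ of all quadruples. Hence $\|\gamma^*\|\lesssim g$.

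Using Lemma~\ref{lem:means} again, with $|\mu^*|\lesssim|\mu_{11}\mu_{12}|$, we get $\|\mu^*G_s\|\lesssim g$ for $s=2,4$ in every layout. The factor $\mu^*$ depends only on $(i_1,i_2,j_1,j_2)$, and $G_s$ depends only on the corners. These two sets of indices vary independently, so $\|\mu^*G_s\|=\|\mu^*\|\,\|G_s\|$. Thus $\|G_s\|\lesssim g$ in every layout, and $g\gtrsim\Delta(h)\gtrsim\rho$.

Now work in a layout that attains $g$. Since $\Gamma(z)$ lies in the range of $\Pi_0$, \eqref{eq:align} gives, for small enough $c$,
\[
\langle Z(z,x),\Gamma(z)\rangle\ge\langle\bar Z(z),\Gamma(z)\rangle-\zeta_1g\gtrsim g^2,
\qquad \|Z(z,x)\|\lesssim g+\zeta_2 .
\]
As $Z(z,x)$ lies in the range of $\Pi$, it follows that
\[
\|\Pi\Gamma(z)\|\gtrsim\frac{g^2}{g+\zeta_2}\gtrsim\frac{\rho^2}{\rho+\zeta_2}.
\]
Finally, $|z-x|\,\|\Pi\Gamma(z)\|=\|\Pi\,\E D(z)\|\le Q(z)+\zeta_1$.
\end{proof}

By Lemma~\ref{lem:noise} there is a constant $C_\kappa$ with $\E Q(x)^2\le C_\kappa^2/n$ on $\Omega_\kappa$. For $0<\alpha<1$ let
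\[
\mathcal C_\alpha=\big\{1-1/z:\ z\in J,\ Q(z)\le C_\kappa/\sqrt{\alpha n}\big\}.
\]

\begin{proposition}\label{prop:upper}
For every $\om\in\Omega_\kappa$, we have $\E|\hat\psi_8-\psi_8|\le\E|\hat x-x|\lesssim r(\rho(\om))$. The set $\mathcal C_\alpha$ contains $\psi_8$ with probability at least $1-\alpha$, and its expected diameter is $O(\alpha^{-1/2}r(\rho(\om)))$.
\end{proposition}

\begin{proof}
Coverage follows from Markov's inequality. The other claims are trivial if $r(\rho)=1$, so suppose that $r(\rho)<1$. By Lemma~\ref{lem:noise}, the event $\zeta_1>c\rho$ has probability $O(1/(n\rho^2))$, which is $O(r(\rho))$ because $m\le n$. Outside this event, apply \eqref{eq:key} with $Q(\hat x)\le Q(x)\lesssim\zeta_1$. Then use $\E\zeta_1\lesssim n^{-1/2}$ and $\E\zeta_1\zeta_2\lesssim(nm)^{-1/2}$. The diameter is bounded in the same way, by applying \eqref{eq:key} to all $z$ with $Q(z)\le C_\kappa/\sqrt{\alpha n}$. The map $z\mapsto1-1/z$ is 1-Lipschitz on $J$.
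\end{proof}

\subsection{Implications for abilities and difficulties}\label{sec:rest}

Suppose that a family of the pairs built from tiles and frames all represent one probability, whose logit is $O(1)$. Suppose also that each cell is used by a fraction $O(q)$ of the pairs. At $z=x$, the averages of $X^+$ and $X^-$ have variance $O(q)$ by Lemma~\ref{lem:var}, and their means lie in a compact subinterval of $(0,\infty)$ that depends only on $\kappa$. Evaluate the two averages at $\hat x$, clip them to that interval, and take the logarithm of their ratio. The averages are Lipschitz in $z$ with a nonrandom constant $O(1)$. This therefore estimates the logit with mean absolute error $O(r(\rho(\om))+\sqrt q)$.

We apply this to the following families. In each, we average over all tiles or frames with the listed indices held fixed.
\[
\begin{array}{llll}
\toprule
\text{pair} & \text{fixed indices} & \text{quantity estimated} & q\\
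\midrule
X_2^\pm & t & \operatorname{logit}\psi_{2t} & 1/K\\
X_7^\pm & k & \operatorname{logit}\psi_{7k} & 1/T\\
X^\pm_{s,11}X^\mp_{s,21} & t_1,t_2 & \theta_{t_1s}-\theta_{t_2s} & 1/K\\
X^\pm_{s,12}X^\mp_{s,11} & k_1,k_2 & \delta_{k_1s}-\delta_{k_2s} & 1/T\\
\widetilde X_s^\pm & t_1,k_1 & \theta_{t_1s}-\delta_{k_1s}+\beta_s & 1/m\\
\bottomrule
\end{array}
\]
By the centering in \eqref{eq:rasch}, averaging the third line over all $t_2$, with the value zero at $t_2=t_1$, estimates $\theta_{t_1s}$. The fourth line gives $\delta_{k_1s}$ in the same way. The last line then gives $\beta_s$.

\subsection{Limits on any estimator}

Let $\Omega_\kappa(\varrho)=\{\om\in\Omega_\kappa:\rho(\om)\ge\varrho\}$. We compare two mixtures of parameters, following Le Cam's method \citep[Chapter 2]{tsybakov}.

\begin{proposition}\label{prop:lower}
There is an absolute constant $\varrho_0>0$ such that, for $0<\varrho\le\varrho_0$, every estimator $\tilde\psi_8$ satisfies $\sup_{\Omega_\kappa(\varrho)}\E|\tilde\psi_8-\psi_8|\gtrsim r(\varrho)$.
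\end{proposition}

\begin{proof}
Only $\psi_4$ will vary between cells, so the roles of respondents and items can be exchanged. We assume $m=K$.

\emph{The parameters.} Let $b_k$ alternate between 1 and 2. Take $0<\epsilon\le1/2$, $0\le h\le1/10$ and $\xi\in\{-1,1\}^T$. Define $\om(h,\xi)$ as follows. For $s\ne4$, let $\psi_s$ be the constant obtained by applying \eqref{eq:map} to probabilities that all equal $1/2$. For $s=4$, set
\[
w_{tk}=\{b_k+h(1+b_k)\}(1+\epsilon\xi_t).
\]
This matrix has rank one and entries in $[1/2,3.45]$, and $\om(h,\xi)\in\Omega_{1/5}\subset\Omega_\kappa$.

Call $\xi$ \emph{balanced} if $|\avg_t\xi_t|\le3/4$. Since $o$ is constant, \eqref{eq:G4} shows that for every trial value $h'\ne-o$,
\[
\frac{G_4(\tau,h')}{o+h'}=\frac{\epsilon(1+h)}{o^2}(\xi_t-\xi_{t'})(b_k-b_{k'}).
\]
Hence $\rho(\om(h,\xi))\ge2\varrho_0\epsilon$ for balanced $\xi$, where $\varrho_0>0$ is absolute. We take $\epsilon=\varrho/(2\varrho_0)$.

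Put $d=h/(1+h)$. Then $\psi_6=(1+h)/2$, and \eqref{eq:probs} gives
\[
P_{tk}(\cat C)=P_{tk}(\cat M)=\frac1{32(1+b_k+u)},\qquad
P_{tk}(\cat F)=\frac3{32}-2P_{tk}(\cat C),\qquad u=\epsilon\xi_t(b_k+d).
\]
The other five probabilities are constants. Denote this law by $f_k(\cdot\,;u)$. For $|u|\le(b_k+1/10)/2$, it is bounded below and has bounded first and second derivatives in $u$.

\emph{The information.} Draw the $\xi_t$ as independent uniform signs. For one respondent, let $L_\pm$ be the likelihoods under the two signs, and put
\[
S_\pm=\sum_k(\partial_u\log f_k)\big(R_{tk};\pm\epsilon(b_k+d)\big),\qquad\Lambda=\log(L_+/L_-).
\]
The score for $d$ in the mixture $(L_++L_-)/2$ is $\epsilon(L_+S_+-L_-S_-)/(L_++L_-)$. Let $\mathcal I(d)$ be its second moment. Under its own sign, $S_\pm$ is a sum of independent, bounded, centered terms. Jensen's inequality therefore gives $\mathcal I(d)\lesssim K\epsilon^2$.

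Suppose now that $K\epsilon^2\le1$. Since $|L_+-L_-|/(L_++L_-)\le|\Lambda|$, the score is at most
\[
\epsilon|S_+-S_-|+\epsilon^2|S_-|\,|\Lambda/\epsilon|
\]
in absolute value. The first term is $O(K\epsilon^2)$. Under either sign, $S_-$ and $\Lambda/\epsilon$ are sums of $K$ independent bounded terms. Each term is within $O(\epsilon)$ of a bounded multiple of $(\partial_u\log f_k)(R_{tk};0)$. The latter is centered under $f_k(\cdot\,;0)$, and the actual law is within $O(\epsilon)$ of that one. So each term has mean $O(\epsilon)$, and both sums have fourth moment $O(K^2+K^4\epsilon^4)=O(K^2)$. The Cauchy--Schwarz inequality gives $\mathcal I(d)\lesssim K^2\epsilon^4$. In all cases, then,
\[
T\,\mathcal I(d)\lesssim\min\{n\varrho^2,\ nm\varrho^4\}.
\]

\emph{The test.} Respondents are independent under the mixture. Integrating the score shows that the total variation distance between the laws of the whole table at $0$ and at $d$ is at most $\frac d2\sup\sqrt{T\mathcal I}$. This is at most $1/4$ if $h=c\,r(\varrho)$ with $c$ small.

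The two values of $\psi_8$ differ by at least $h/2$. The test that picks the value nearer to $\tilde\psi_8$ has error probabilities summing to at least $3/4$. By Chebyshev's inequality, $\xi$ is unbalanced with probability at most $16/(9T)\le1/9$. Since $3/4-2/9>1/2$, there is a balanced $\xi$ for which the test errs with probability at least $1/4$ under $\om(0,\xi)$ or under $\om(h,\xi)$. At that parameter $\E|\tilde\psi_8-\psi_8|\ge h/16$.
\end{proof}

\subsection{Pulling the bounds together}

\begin{theorem}\label{thm:est}
Let $0<\kappa\le1/5$ and $T,K\ge16$, with one independent response in every cell. All implied constants depend only on $\kappa$.
\begin{enumerate}
\item[(a)] There is an estimator, computed from the data and $\kappa$ alone, such that for every $\om\in\Omega_\kappa$ and all $s,t,k$, with $r=r(\rho(\om))$,
\begin{align*}
\E|\hat\psi_8-\psi_8|&\lesssim r, &
\E|\hat\theta_{ts}-\theta_{ts}|+\E|\hat\psi_{2t}-\psi_{2t}|&\lesssim r+K^{-1/2},\\
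\E|\hat\beta_s-\beta_s|&\lesssim r+m^{-1/2}, &
\E|\hat\delta_{ks}-\delta_{ks}|+\E|\hat\psi_{7k}-\psi_{7k}|&\lesssim r+T^{-1/2}.
\end{align*}
\item[(b)] The set $\mathcal C_\alpha$ covers $\psi_8$ with probability at least $1-\alpha$ at every $\om\in\Omega_\kappa$, identifiable or not. Its expected diameter is $O(\alpha^{-1/2}r(\rho(\om)))$.
\item[(c)] For $0<\varrho\le\varrho_0$, with infima over all estimators and with $\omega_j$ running over the coordinates of $\om$,
\begin{align*}
\inf_{\tilde\psi_8}\ \sup_{\om\in\Omega_\kappa(\varrho)}\E|\tilde\psi_8-\psi_8|&\asymp r(\varrho),\\
\inf_{\tilde\om}\ \sup_{\om\in\Omega_\kappa(\varrho)}\ \max_j\E|\tilde\omega_j-\omega_j|&\asymp r(\varrho)+m^{-1/2}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) were proved in Proposition~\ref{prop:upper} and Section~\ref{sec:rest}. Since $r$ is nonincreasing, they give the upper bounds in (c). Proposition~\ref{prop:lower} gives the lower bound $r(\varrho)$ in both lines.

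For the term $m^{-1/2}$, start from $\om(0,\xi)$ with $\xi$ balanced. Add $c/\sqrt m$ to the logit of $\psi_1$ along one row or column that has $m$ cells. This leaves $\rho$ unchanged, and it moves one centered ability or difficulty by at least $c/(2\sqrt m)$. The Kullback--Leibler divergence between the two laws is $O(c^2)$. For small $c$ both parameters lie in $\Omega_\kappa(\varrho)$, and their total variation distance is at most $1/4$ by Pinsker's inequality. The testing argument above then applies.
\end{proof}

By (c), along any sequence of $(T,K,\varrho)$ in the stated range with $\kappa$ fixed, $\psi_8$ can be estimated uniformly consistently on $\Omega_\kappa(\varrho)$ if and only if
\[
\varrho^4\,TK\min(T,K)\to\infty .
\]
For $T=K$ the threshold is $\varrho\asymp T^{-3/4}$. In the language of \citet{mikusheva}, $TK\varrho^2$ acts as the concentration parameter and $\max(T,K)$ as the number of instruments.

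For a test of fixed length, such as the PNT, part (a) estimates $\psi_8$, every $\psi_{7k}$ and every centered item difficulty at rate $T^{-1/2}$, provided the parameter stays in $\Omega_\kappa$ and its strength is bounded away from zero. By \eqref{eq:rhobounds}, the strength condition holds whenever the standard deviations of the \emph{Phon} abilities and of the \emph{Phon} difficulties are both bounded away from zero. The constants in the proof are large, and the estimator is meant to establish the rates. We make no claim about its numerical performance at clinical sample sizes.

\begin{thebibliography}{}

\bibitem[Anderson and Rubin, 1949]{anderson}
Anderson, T.~W. and Rubin, H. (1949).
\newblock Estimation of the parameters of a single equation in a complete system of stochastic equations.
\newblock {\em Annals of Mathematical Statistics}, 20:46--63.

\bibitem[Bonhomme, 2012]{bonhomme}
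Bonhomme, S. (2012).
\newblock Functional differencing.
\newblock {\em Econometrica}, 80:1337--1385.

\bibitem[Charbonneau, 2017]{charbonneau}
Charbonneau, K.~B. (2017).
\newblock Multiple fixed effects in binary response panel data models.
\newblock {\em Econometrics Journal}, 20:S1--S13.

\bibitem[Chen et~al., 2019]{chen}
Chen, Y., Li, X., and Zhang, S. (2019).
\newblock Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis.
\newblock {\em Psychometrika}, 84:124--146.

\bibitem[Dufour and Jasiak, 2001]{dufour}
Dufour, J.-M. and Jasiak, J. (2001).
\newblock Finite sample limited information inference methods for structural equations and models with generated regressors.
\newblock {\em International Economic Review}, 42:815--843.

\bibitem[Efron and Stein, 1981]{efron}
Efron, B. and Stein, C. (1981).
\newblock The jackknife estimate of variance.
\newblock {\em Annals of Statistics}, 9:586--596.

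\bibitem[Graham, 2017]{graham}
Graham, B.~S. (2017).
\newblock An econometric model of network formation with degree heterogeneity.
\newblock {\em Econometrica}, 85:1033--1063.

\bibitem[Jochmans, 2017]{jochmans}
Jochmans, K. (2017).
\newblock Two-way models for gravity.
\newblock {\em Review of Economics and Statistics}, 99:478--485.

\bibitem[Maris and Bechger, 2009]{maris}
Maris, G. and Bechger, T. (2009).
\newblock On interpreting the model parameters for the three parameter logistic model.
\newblock {\em Measurement}, 7:75--88.

\bibitem[Mikusheva and Sun, 2022]{mikusheva}
Mikusheva, A. and Sun, L. (2022).
\newblock Inference with many weak instruments.
\newblock {\em Review of Economic Studies}, 89:2663--2686.

\bibitem[Neyman and Scott, 1948]{neyman}
Neyman, J. and Scott, E.~L. (1948).
\newblock Consistent estimates based on partially consistent observations.
\newblock {\em Econometrica}, 16:1--32.

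\bibitem[San~Mart\'in et~al., 2015]{sanmartin}
San~Mart\'in, E., Gonz\'alez, J., and Tuerlinckx, F. (2015).
\newblock On the unidentifiability of the fixed-effects 3PL model.
\newblock {\em Psychometrika}, 80:450--467.

\bibitem[Steele, 1986]{steele}
Steele, J.~M. (1986).
\newblock An Efron--Stein inequality for nonsymmetric statistics.
\newblock {\em Annals of Statistics}, 14:753--758.

\bibitem[Tsybakov, 2009]{tsybakov}
Tsybakov, A.~B. (2009).
\newblock {\em Introduction to Nonparametric Estimation}.
\newblock Springer.

\bibitem[Walker et~al., 2018]{walker}
Walker, G.~M., Hickok, G., and Fridriksson, J. (2018).
\newblock A cognitive psychometric model for assessment of picture naming abilities in aphasia.
\newblock {\em Psychological Assessment}, 30(6):809.

\bibitem[Womack et~al., 2023]{womack}
Womack, A., Taylor~Rodriguez, D., Fergadiotis, G., and Hula, W.~D. (2023).
\newblock Identifiability of the Multinomial Processing Tree-IRT model for the Philadelphia Naming Test.
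\newblock Technical report, arXiv:2310.10915.

\end{thebibliography}

\end{document}
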